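# Pessimistic Fitted Q-Learning is Provably Efficient: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

*Pessimistic fitted Q-learning* (PFQL) is an offline reinforcement learning algorithm for differentiable function classes. Yin, Wang and Wang (2022) bounded its suboptimality by an instance-dependent, Fisher-information-type quantity, through a long expansion of the stationarity equation of nonlinear least squares. We give a short proof that never differentiates the loss. It compares the loss at two parameters, applies Taylor's theorem once, and uses Cauchy–Schwarz in a norm carrying a large artificial ridge. The bound against arbitrary policies then holds at every sample size, without third derivatives or any concentration of the Gram matrix. We also correct one higher-order constant in the original statement and show by example that the correction is necessary.

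## 1 Introduction

*Offline reinforcement learning* seeks a good policy from a fixed collection of trajectories. A standard method fits Q-functions by regression and subtracts a bonus that dominates the regression error. For linear models the bonus is an elliptical norm of the feature (Jin et al., 2021). Yin, Wang and Wang (2022), henceforth YWW, showed that for the following nonlinear models the feature can be replaced by the gradient at the fitted parameter.

**Definition 1.1 (Differentiable function class).** Let $\Theta\subset\mathbb R^d$ be compact, let $\phi$ be a feature map, and let $H$ be the horizon. For $z=(s,a)$ write $f_\theta(z)=f(\theta,\phi(z))$ and $g_\theta(z)=\nabla_\theta f_\theta(z)$, where $f$ is twice continuously differentiable in $\theta$. For positive constants $C_\Theta,\kappa_1,\kappa_2$ and all $z$, we require
$$\|\theta\|\le C_\Theta,\quad |f_\theta(z)|\le 2H\quad\text{on }\Theta,\qquad\quad \|g_\theta(z)\|\le\kappa_1,\quad\|\nabla_\theta^2f_\theta(z)\|\le\kappa_2\quad\text{on }\operatorname{conv}\Theta .$$

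**Remark 1.2.** YWW also bound the third derivative by $\kappa_3$, and they take $|f_\theta|\le H$. We allow $2H$ so that the class can contain the Bellman backup of $V\equiv H$. Their proof, like ours, uses the derivative bounds along segments, which is why we write $\operatorname{conv}\Theta$.

**Why is the existing proof long?** The fitted parameter has no closed form, so YWW expand the equation saying that the gradient of the loss vanishes. This produces a possibly indefinite Hessian, three noise terms and two remainders. Controlling them takes Bernstein, vector Hoeffding and self-normalized inequalities, several covering arguments, and a preliminary bound on the distance to the optimal value function. We avoid that equation entirely.

### 1.1 Related works

**Pessimistic value iteration.** The suboptimality decomposition we use is due to Jin et al. (2021), and covering value functions together with their bonuses is due to Jin et al. (2020). Di et al. (2024) obtain a sharper leading term for general nonlinear classes, building on the reference-advantage decomposition of Xiong et al. (2023). Their algorithm uses variance weights and a bonus oracle, so their theorem does not cover the gradient bonus of PFQL. We know of no proof for PFQL other than that of YWW.

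**Nonlinear least squares.** Our concentration lemma is the standard exponential-moment argument for the square loss (see Russo and Van Roy, 2013; Liang et al., 2015; Chen and Jiang, 2019). YWW use such an argument for the population error, as an auxiliary step. Liu and Wang (2023) control Taylor remainders in a bandit problem by putting a large ridge into the algorithm. Our ridge is related but appears only in the analysis. Kuzborskij and Abbasi-Yadkori (2025) bound the fluctuations of a nonlinear predictor about its mean, for fixed design and Gaussian noise.

### 1.2 Our contribution

We reprove both parts of the main theorem of YWW (their Theorem 3.2). The argument rests on two observations. The *empirical* regression error already gives the confidence ellipsoid. The *population* error lets us add $\kappa KI$ to the matrix of that ellipsoid at no cost, where $K$ is the number of episodes and $\kappa$ is the coverage constant.

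The proof is in Appendices A–C. Besides the volume bound for nets, the only result it quotes is the matrix Chernoff inequality, which is used in the second part alone.

## 2 Preliminaries

**Episodic Markov decision process.** The state and action spaces are arbitrary, the transition kernels are $P_1,\dots,P_H$, and rewards lie in $[0,1]$ with mean $r_h(z)$. Put $\mathcal P_hV=r_h+P_hV$. We write $v^\pi$ for the expected return of $\pi$, and $\pi^\star,Q_h^\star,V_h^\star$ for an optimal policy and its value functions. As usual, maxima over actions are assumed to be attained and measurable.

**Offline data.** We observe $K$ independent episodes of a behavior policy $\mu$. Step $h$ of episode $k$ is $(z_h^k,r_h^k,s_{h+1}^k)$, and $\mathbb E_{\mu,h}$ is expectation under its law.

**Notation.** Matrix norms are operator norms, $\|v\|_\Sigma=\sqrt{v^\top\Sigma v}$, and $[x]_{[0,c]}$ is $x$ clipped to $[0,c]$. The symbol $\widetilde O$ hides absolute constants and logarithms. The *volume bound* says that any subset of the unit ball of a $p$-dimensional normed space contains an $\eta$-net of itself with at most $(1+2/\eta)^p$ points.

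### 2.1 Assumptions

These are Assumptions 2.1 (with $\epsilon_{\mathcal F}=0$) and 2.3 of YWW.

**Assumption 2.1 (Bellman completeness).** For all $h$ and all $\|V\|_\infty\le H$ there is $\theta\in\Theta$ with $f_\theta=\mathcal P_hV$. In particular $Q_h^\star=f_{\theta_h^\star}$ for some $\theta^\star_h\in\Theta$.

**Assumption 2.2 (Uniform coverage).** There is $\kappa>0$ such that for all $h$ and all $\theta,\theta'\in\Theta$,
$$\mathbb E_{\mu,h}(f_\theta-f_{\theta'})^2\ge\kappa\|\theta-\theta'\|^2\quad(\star),\qquad\qquad \mathbb E_{\mu,h}\,g_\theta g_\theta^\top\succeq\kappa I\quad(\star\star).$$

Set $\rho=\kappa_1/\sqrt\kappa$. Completeness forces $\Theta$ to contain two distinct points, so $(\star)$ gives $\rho\ge1$.

## 3 PFQL is Provably Efficient

Let $\Sigma_h(\theta)=\sum_k g_\theta(z_h^k)g_\theta(z_h^k)^\top+\lambda I$.

**Algorithm 1 (PFQL, from YWW).** Set $\widehat V_{H+1}=0$. For $h=H,\dots,1$:

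1. Choose $\widehat\theta_h\in\arg\min_{\theta\in\Theta}\sum_k\big(f_\theta(z_h^k)-r_h^k-\widehat V_{h+1}(s_{h+1}^k)\big)^2+\lambda\|\theta\|^2$.
2. Set $\Sigma_h=\Sigma_h(\widehat\theta_h)$ and $U_h(z)=\beta\|g_{\widehat\theta_h}(z)\|_{\Sigma_h^{-1}}$.
3. Set $\widehat Q_h=[f_{\widehat\theta_h}-U_h-b]_{[0,H-h+1]}$.
4. Let $\widehat\pi_h$ be greedy for $\widehat Q_h$, and set $\widehat V_h(s)=\max_a\widehat Q_h(s,a)$.

The constant $b\ge0$ is the $\widetilde O(1/K)$ offset that YWW add to the bonus. We allow any value, including $0$. Define
$$L=\log\frac{4H}\delta+\log\Big(1+16dK\Big[\kappa_1C_\Theta+\frac{\kappa_1+\kappa_2C_\Theta}{\sqrt\lambda}\Big]\Big).$$

**Theorem 3.1.** Let $\delta\in(0,1)$, $0<\lambda\le1/(2C_\Theta^2)$, $\iota\ge40\sqrt L$ and $\beta=8dH\iota$. Put
$$\varepsilon=\frac{\kappa_1\kappa_2\beta^2}{\kappa^{3/2}K},\qquad K_1=8\rho^2\Big(\log\frac{2Hd}\delta+d\log\Big(1+\frac{10\kappa_2C_\Theta}{\sqrt\kappa}\Big)\Big),\qquad K_2=\frac{64\kappa_1^2\kappa_2^2H^2\beta^2}{\kappa^3}.$$
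Under Assumptions 2.1 and 2.2, the following hold with probability at least $1-\delta$.

(i) With no condition on $K$, and for all policies $\pi$ simultaneously,
$$v^\pi-v^{\widehat\pi}\le2\beta\sum_{h=1}^H\mathbb E_\pi\|g_{\widehat\theta_h}(s_h,a_h)\|_{\Sigma_h^{-1}}+H(2\varepsilon+b).$$

(ii) If $K\ge\max\{K_1,K_2\}$, then with $\Sigma_h^\star=\Sigma_h(\theta_h^\star)$,
$$0\le v^{\pi^\star}-v^{\widehat\pi}\le4\beta\sum_{h=1}^H\mathbb E_{\pi^\star}\|g_{\theta_h^\star}(s_h,a_h)\|_{\Sigma_h^{\star-1}}+18H^2\varepsilon+5Hb.$$

Part (i) does not use $(\star\star)$.

**Comparing to YWW: leading terms.** These agree up to the absolute constant in the polylogarithmic factor. YWW use the symbol $\iota$ both in $\beta$ and in the bound, but their Lemma D.3 also gives twice the bonus.

**Comparing to YWW: sample sizes.** YWW assume throughout that
$$K\ge\max\Big\{512\rho^4\Big(\log\frac{2Hd}\delta+d\log\Big(1+\frac{4\kappa_1^3\kappa_2C_\Theta K^3}{\lambda^2}\Big)\Big),\ \frac{4\lambda}\kappa\Big\}.$$
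This implies $K\ge K_1$, because $K\ge4\lambda/\kappa$ gives $4\kappa_1^3K^3/\lambda^2\ge64/\sqrt\kappa$.

For the second part, the calculation in their Appendix F.2 requires
$$K\ge\widetilde O\big((\kappa_1^2+\lambda)^2\kappa_1^4\kappa_2^2H^4d^2/\kappa^6\big),$$
which is at least $\rho^6K_2$ up to logarithms. Their statement prints $\kappa_1^2$ where that calculation gives $\kappa_1^4$. The printed threshold also suffices for us when $\kappa\le1$. For larger $\kappa$ we read it with the exponent restored.

**Comparing to YWW: higher-order terms.** Their remainders, which include the contribution $Hb$ of their offset, are $\widetilde O(C_{\rm hot}/K)$ and $\widetilde O(C'_{\rm hot}/K)$, where
$$C_{\rm hot}=\frac{\kappa_1H}{\sqrt\kappa}+\frac{\kappa_1^2d^2H^3}\kappa+\frac{\kappa_1\kappa_2d^{3/2}H^2}{\kappa^{3/2}}+\kappa_2\max\Big(\frac{\kappa_1}\kappa,\frac1{\sqrt\kappa}\Big)d^2H^3+\frac{\kappa_3d^2H^4+\lambda\kappa_1C_\Theta}\kappa+\frac{\kappa_2d^2H^3}\kappa$$
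and $C'_{\rm hot}=C_{\rm hot}+\kappa_1\kappa_2d^2H^4/\kappa^{3/2}$. In (ii), our $H^2\varepsilon$ corresponds to the last summand of $C'_{\rm hot}$ alone.

In (i), our $H\varepsilon$ replaces all six summands by $\kappa_1\kappa_2d^2H^3/\kappa^{3/2}$. This exceeds the printed third summand, but it is no larger than what the proof of YWW yields. Their Appendix E.5 omits a factor $\kappa_1/\kappa$ when bounding $\nabla f^\top\Sigma_h^{-1}R_K$, and restoring it contributes $\kappa_1^2\kappa_2d^2H^3/\kappa^2$, which is $\rho$ times our constant.

Appendix D settles the printed version. It is false as it stands, and it holds once $H^2$ in the third summand is replaced by $H^3$.

### 3.1 Sketch of the PFQL Analysis

By completeness, choose $\bar\theta_h\in\Theta$ with $f_{\bar\theta_h}=\mathcal P_h\widehat V_{h+1}$. From now on,
$$\Delta_h=\widehat\theta_h-\bar\theta_h,\qquad D_h=f_{\widehat\theta_h}-f_{\bar\theta_h}.$$
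The loss at $\widehat\theta_h$ is at most the loss at $\bar\theta_h$. This bounds the empirical and population norms of $D_h$ together, and with $(\star)$ it gives
$$\sum_kD_h(z_h^k)^2+(\lambda+\kappa K)\|\Delta_h\|^2\le\beta^2/4.\tag{1}$$
Up to a Taylor remainder, the left side is the squared norm of $\Delta_h$ in the matrix $\Sigma_h+\kappa KI$. We apply Cauchy–Schwarz in this norm. The matrix dominates $\Sigma_h$, so the main term is at most the bonus. It also dominates $\kappa KI$, so the remainder is $\widetilde O(1/K)$ however badly $\Sigma_h$ is conditioned.

Hence $|D_h|\le U_h+\varepsilon$, and pessimism gives (i). Part (ii) is a perturbation of (i).

## 4 Conclusion, Limitation and Future Directions

The guarantee for PFQL follows from minimality of the loss and one Taylor expansion. The minimizer may lie on the boundary of $\Theta$, and the offset in the bonus can be dropped.

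Like YWW, we need a global minimizer and uniform coverage. We have not treated misspecification or their variance-aware algorithm. It would be interesting to know whether the latter has an equally short analysis.

# Appendix

## A Suboptimality decomposition

**Lemma A.1** (after Jin et al., 2021). Let $\varepsilon'\ge0$. If $|D_h|\le U_h+\varepsilon'$ everywhere for all $h$, then every $\pi$ satisfies
$$v^\pi-v^{\widehat\pi}\le2\sum_h\mathbb E_\pi U_h(s_h,a_h)+H(2\varepsilon'+b).$$

*Proof.* Let $e_h=\mathcal P_h\widehat V_{h+1}-\widehat Q_h$. Since $\mathcal P_h\widehat V_{h+1}$ lies in the clipping interval, $e_h$ lies between $0$ and its unclipped value $U_h+b-D_h$. Therefore
$$-\varepsilon'\le e_h\le2U_h+b+\varepsilon'.$$
Telescoping along a trajectory of any policy $\pi$ gives
$$v^\pi-\mathbb E\widehat V_1(s_1)=\sum_h\mathbb E_\pi\big[\mathcal P_h\widehat V_{h+1}(s_h,a_h)-\widehat V_h(s_h)\big]\le\sum_h\mathbb E_\pi e_h(s_h,a_h),$$
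with equality for $\pi=\widehat\pi$. Subtract this equality from the inequality for $\pi$. ∎

## B Analyzing the regression error

### B.1 Concentration

Fix $h$. Consider pairs of functions $D(z)$ and $\xi(z,r,s')$ with $\mathbb E_{\mu,h}[\xi\mid z]=0$. Write $D_k,\xi_k$ for their values at step $h$ of episode $k$, and set
$$Z(D,\xi)=\frac K2\,\mathbb E_{\mu,h}D^2+\sum_k\big(4\xi_kD_k-D_k^2\big).$$

**Lemma B.1.** Suppose a fixed class of such pairs satisfies $|D|,|\xi|\le B$ and contains a sup-norm $(B/K)$-net of size $N$. Then with probability at least $1-\delta'$, every pair in the class satisfies $Z\le50B^2\log(2N/\delta')$.

*Proof.* For a fixed pair, $F=D^2-4\xi D$ satisfies $\mathbb EF=\mathbb ED^2$ and $|F|\le5B|D|$. Let $t=1/(50B^2)$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$,
$$\mathbb Ee^{-tF}\le1-(t-25B^2t^2)\,\mathbb ED^2\le e^{-t\,\mathbb ED^2/2}.$$
By independence of the episodes, $\mathbb Ee^{tZ}\le1$. Markov's inequality and a union bound give $Z\le50B^2\log(N/\delta')$ on the net, with probability at least $1-\delta'$. Moving $D$ and $\xi$ by at most $B/K$ changes $Z$ by at most $11B^2\le50B^2\log2$. ∎

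### B.2 Comparing two values of the loss

**Lemma B.2.** With probability at least $1-\delta/2$, inequality (1) holds for all $h$.

*Proof.* **Step 1: the net.** Fix $h$. For $\theta,\vartheta\in\Theta$ and a $d\times d$ matrix $A$ with $\|A\|\le\beta/\sqrt\lambda$, let
$$V(s)=\max_a\big[f_\vartheta(s,a)-\|Ag_\vartheta(s,a)\|-b\big]_{[0,H-h]},$$
$$D=f_\theta-\mathcal P_hV,\qquad\xi=r+V(s')-\mathcal P_hV(z).$$
These pairs form a fixed class bounded by $B=3H$. The choice $(\theta,\vartheta,A)=(\widehat\theta_h,\widehat\theta_{h+1},\beta\Sigma_{h+1}^{-1/2})$ gives $V=\widehat V_{h+1}$ and $D=D_h$. (For $h=H$, any $\vartheta$ and $A$ will do.) Call the corresponding noise $\widehat\xi$.

The triples lie in the unit ball of the norm $\max\{\|\theta\|/C_\Theta,\ \|\vartheta\|/C_\Theta,\ \sqrt\lambda\|A\|/\beta\}$, in dimension $d^2+2d\le3d^2$. From this norm to the sup norm, $V$ is Lipschitz with constant
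$$M=\kappa_1C_\Theta+\beta(\kappa_1+\kappa_2C_\Theta)/\sqrt\lambda,$$
so $D$ and $\xi$ are $2M$-Lipschitz. The volume bound with $\eta=H/(KM)$ gives $N\le(1+2KM/H)^{3d^2}$.

Apply Lemma B.1 with $\delta'=\delta/(2H)$ and take a union bound over $h$. Since $L\le\iota^2/1600$, and $\log\iota\le\iota^2/400$ for $\iota\ge40$, we obtain
$$Z(D_h,\widehat\xi)\le1350\,d^2H^2(L+\log\iota)\le5d^2H^2\iota^2.$$

**Step 2: minimality.** The regression residual is $D_h-\widehat\xi$ at $\widehat\theta_h$ and $-\widehat\xi$ at $\bar\theta_h$. Comparing the two losses gives
$$\sum_kD_h(z_h^k)^2-2\sum_k\widehat\xi_kD_h(z_h^k)\le\lambda C_\Theta^2\le\tfrac12 .$$
By the definition of $Z$, it follows that
$$\sum_kD_h(z_h^k)^2+\frac K2\,\mathbb E_{\mu,h}D_h^2\le Z(D_h,\widehat\xi)+1.\tag{2}$$
Now $(\star)$ gives $\kappa\|\Delta_h\|^2\le\mathbb E_{\mu,h}D_h^2$, and $\lambda\|\Delta_h\|^2\le4\lambda C_\Theta^2\le2$. So the left side of (1) is at most $10d^2H^2\iota^2+4\le\beta^2/4$. ∎

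### B.3 The artificial ridge

**Lemma B.3.** If (1) holds, then $|D_h|\le U_h+\rho\kappa_2\|\Delta_h\|^2\le U_h+\varepsilon$ everywhere.

*Proof.* Write $g=g_{\widehat\theta_h}$, $R=\frac12\kappa_2\|\Delta_h\|^2$ and $\widetilde\Sigma=\Sigma_h+\kappa KI$. Taylor's theorem gives $|D_h(z)-g(z)^\top\Delta_h|\le R$ for all $z$.

The norm $\|\Delta_h\|_{\widetilde\Sigma}$ is the Euclidean length of the vector
$$\big((g(z_h^k)^\top\Delta_h)_{k\le K},\ \sqrt{\lambda+\kappa K}\,\Delta_h\big)\in\mathbb R^{K+d}.$$
By (1) and the triangle inequality, this length is at most $\beta/2+\sqrt KR$. Since $\widetilde\Sigma\succeq\Sigma_h$ and $\widetilde\Sigma\succeq\kappa KI$,
$$\|g(z)\|_{\widetilde\Sigma^{-1}}\le\min\big\{\|g(z)\|_{\Sigma_h^{-1}},\ \rho/\sqrt K\big\}.$$
Cauchy–Schwarz now gives
$$|D_h(z)|\le\|g(z)\|_{\widetilde\Sigma^{-1}}\big(\beta/2+\sqrt KR\big)+R\le U_h(z)+(\rho+1)R.$$
Finally $(\rho+1)R\le\rho\kappa_2\|\Delta_h\|^2\le\varepsilon$, because (1) gives $\|\Delta_h\|^2\le\beta^2/(4\kappa K)$. ∎

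## C Proof of Theorem 3.1

### C.1 The first part

Combine Lemmas B.2, B.3 and A.1. ∎

### C.2 The second part

As in YWW, we replace $\widehat\theta_h$ by $\theta_h^\star$ in (i). The triangle inequality in $\mathbb R^{K+d}$ gives, for every vector $v$,
$$\big|\|v\|_{\Sigma_h(\theta)}-\|v\|_{\Sigma_h(\theta')}\big|\le\sqrt K\kappa_2\|\theta-\theta'\|\,\|v\|.\tag{3}$$

**Step 1: the Gram matrices.** We use the matrix Chernoff inequality (Tropp, 2012): if $X_k$ are independent positive semidefinite $d\times d$ matrices with $\|X_k\|\le c$ and $\sum_k\mathbb EX_k\succeq mI$, then
$$\mathbb P\Big(\lambda_{\min}\Big(\sum_kX_k\Big)\le m/2\Big)\le de^{-m/(8c)}.$$
By $(\star\star)$ it applies to $X_k=g_\theta(z_h^k)g_\theta(z_h^k)^\top$ with $c=\kappa_1^2$ and $m=\kappa K$. Use it at every $h$ and every point of a $\sqrt\kappa/(5\kappa_2)$-net of $\Theta$. For $K\ge K_1$ the total failure probability is at most $\delta/2$. Since $1/\sqrt2-1/5>1/2$, inequality (3) then gives
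$$\Sigma_h(\theta)\succeq(\kappa K/4)\,I\qquad\text{for all }h\text{ and all }\theta\in\Theta.\tag{4}$$
Assume (1) and (4) from now on.

**Step 2: a crude bound.** Put $u=\rho\beta/\sqrt K$. Then $U_h\le2u$ by (4), and $|D_h|\le\kappa_1\|\Delta_h\|\le u$ by (1). Hence
$$\|f_{\widehat\theta_h}-Q_h^\star\|_\infty\le u+\|\widehat V_{h+1}-V_{h+1}^\star\|_\infty,\qquad\|\widehat V_h-V_h^\star\|_\infty\le\|f_{\widehat\theta_h}-Q_h^\star\|_\infty+2u+b.$$
Backward induction yields
$$\max\big\{\|f_{\widehat\theta_h}-Q_h^\star\|_\infty,\ \|\widehat V_h-V_h^\star\|_\infty\big\}\le H(3u+b).\tag{5}$$

**Step 3: changing the parameter.** If $b>u$, the right side of (i) is at most $H(2\varepsilon+5b)$, and we are done. Otherwise (5), $(\star)$ and $K\ge K_2$ give
$$\kappa_2\|\widehat\theta_h-\theta_h^\star\|\le4\kappa_2Hu/\sqrt\kappa\le\sqrt\kappa/2.$$
By (3) and (4), $\|v\|_{\Sigma_h^\star}\le2\|v\|_{\Sigma_h}$ for all $v$, so $\Sigma_h^{-1}\preceq4\Sigma_h^{\star-1}$. Using (4) once more,
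$$U_h(z)\le\beta\|g_{\theta_h^\star}(z)\|_{\Sigma_h^{-1}}+\frac{2\beta\kappa_2\|\widehat\theta_h-\theta_h^\star\|}{\sqrt{\kappa K}}\le2\beta\|g_{\theta_h^\star}(z)\|_{\Sigma_h^{\star-1}}+8H\varepsilon.$$
Insert this into (i) with $\pi=\pi^\star$. ∎

## D On the printed higher-order constant

This appendix is not used in the proof of Theorem 3.1. Throughout it, $\iota$ is polylogarithmic. Let $C_{\rm hot}(p)$ denote $C_{\rm hot}$ with $H^p$ in its third summand, so that YWW print $C_{\rm hot}(2)$.

### D.1 The exponent 3 suffices

**Proposition D.1.** If $K\ge K_1$, then with probability at least $1-2\delta$, part (i) holds with remainder
$$\widetilde O\Big(\frac{\kappa_1\kappa_2dH^3}{\kappa^{3/2}K}+\frac{\kappa_1^2d^2H^3}{\kappa K}+Hb\Big)\le\widetilde O\Big(\frac{C_{\rm hot}(3)}K+Hb\Big).$$

The sample-size condition of YWW still implies $K\ge K_1$ after $\delta$ is halved, so the factor 2 in the probability costs nothing.

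*Proof.* We may assume $K\ge\rho^2d^2H^2$, since otherwise the remainder exceeds $H$. Assume (1) and (4), and hence (5). Put $B_0=H(3u+b)$.

Following the reference-advantage idea, let $\xi^\star=r+V_{h+1}^\star(s')-Q_h^\star(z)$ and write
$$2Z(D_h,\widehat\xi)=Z(D_h,2\xi^\star)+Z\big(D_h,2(\widehat\xi-\xi^\star)\big).$$
Apply Lemma B.1 twice at each $h$, with $\delta'=\delta/(2H)$.

- For the first term use the class $\{(f_\theta-f_{\theta'},2\xi^\star):\theta,\theta'\in\Theta\}$. It has $B=4H$ and $\log N=\widetilde O(d)$.
- For the second use the pairs $(D,2(\xi-\xi^\star))$, with $(D,\xi)$ as in Lemma B.2, whose entries are both bounded by $B=4B_0$. This class has $\log N=\widetilde O(d^2)$. It contains our pair, by (5) and $|D_h|\le u$.

Then (2) and $(\star)$ give $\kappa K\|\Delta_h\|^2=\widetilde O(dH^2+d^2B_0^2)$.

If $dB_0^2\le H^2$, Lemma B.3 gives $|D_h|\le U_h+\widetilde O(\rho\kappa_2dH^2/(\kappa K))$. Otherwise
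$$|D_h|\le\kappa_1\|\Delta_h\|=\widetilde O(\rho dB_0/\sqrt K)=\widetilde O(\rho^2d^2H^2/K+b).$$
In both cases Lemma A.1 finishes the proof. ∎

### D.2 No smaller exponent does

**Proposition D.2.** Fix $p<3$ and $\delta=1/20$. There are smooth instances with $d=4$ and $H\to\infty$, satisfying Definition 1.1, Assumptions 2.1–2.2 and the first sample-size condition of YWW, with the following property. For any offset $b=o(1)$, part (i) with remainder $\widetilde O(C_{\rm hot}(p)/K)$ fails with probability greater than $\delta$.

*Proof.* **Step 1: the instance.** Fix $0<\alpha<\min\{1/2,3-p\}$ and put
$$K=H^8,\qquad\sigma=H^\alpha,\qquad\omega=H^3\log H,\qquad\gamma=H^{-2}/\log H.$$
The initial state is uniform on $\{o,+,-\}$. The parameter is $\theta=(x,y_+,y_-,w)\in[-H,H]^3\times[-\frac14,\frac14]$, with $C_\Theta=2H$ and $\lambda=1/(8H^2)$.

| State, action | Reward | Next state | $f_\theta$ |
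|---|---|---|---|
| $+$, any | $1/2$ | $+$ | $1/2+y_+$ |
| $-$, any | $0$ | $-$ | $y_-$ |
| $o$, stay | $1/2$ | $o$ | $1/2+x$ |
| $o$, cos | $0$ | $o$ | $x+(\sigma/\omega)(\cos\omega w-1)$ |
| $o$, sin | $0$ | $o$ | $x+(\sigma/\omega)\sin\omega w$ |
| $o$, toss | $0$ | uniform on $\{+,-\}$ | $(y_++y_-)/2+\sqrt H\,w$ |
| $o$, trap | $1/2-\gamma$ | $o$ | $1/2-\gamma+x+Hw$ |

At $o$, the behavior policy plays toss with probability $1/H$, never plays trap, and is otherwise uniform. At every step, each of the first five rows has probability $\asymp1$ and toss has probability $\asymp1/H$.

Completeness holds with $\theta=(V(o),V(+),V(-),0)$. The four sampled rows that are affine in $\theta$ give $(\star)$ and $(\star\star)$ with $\kappa\asymp1$. Also $\kappa_1\asymp H$, $\kappa_2=\sigma\omega$ and $\kappa_3=\sigma\omega^2$. The sample-size condition asks only for $K\ge\widetilde O(H^4)$.

**Step 2: the fit.** Let $n_h$ count the tosses at step $h$, and let $S_h$ be the sum of their signs. With probability $1-o(1)$, all row counts are within a factor 2 of their means and $|S_h|\le\sqrt{n_h}\log H$ for all $h$. Work on this event.

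Up to an additive constant, the loss is the ridge term plus the count-weighted squared distance to the mean target of each row. These means equal $\mathcal P_h\widehat V_{h+1}$ except at toss, where the excess is $\sqrt H\,m_h$ with
$$m_h=\frac{\big(\widehat V_{h+1}(+)-\widehat V_{h+1}(-)\big)S_h}{2n_h\sqrt H}=o(1).$$
Take $\bar\theta_h$ and replace its last coordinate by the multiple of $2\pi/\omega$ nearest to $m_h$. This parameter has loss $O(K/\omega^2)$, and therefore so does the minimizer. The affine rows then give
$$\widehat\theta_h=\big(\widehat V_{h+1}(o),\widehat V_{h+1}(+),\widehat V_{h+1}(-),m_h\big)+O(1/\omega).$$
The first five rows give $\Sigma_h\succeq cK\operatorname{diag}(1,1,1,\sigma^2)$ for an absolute $c>0$. Thus $U_h=\widetilde O(H^{-3})$ on the first three rows, and $U_h=\widetilde O(H^{-2-\alpha})$ at trap.

**Step 3: the lost reward.** Each backward step increases $\widehat V(+)-\widehat V(-)$ by $1/2+o(1)$. For $h\le H/2$, the gap in the formula for $m_h$ is therefore at least $H/5$.

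Call such an $h$ *bad* if $S_h\ge\sqrt{n_h}$. At a bad step $H\widehat w_h=\Omega(H^{-2})$, which exceeds $\gamma+U_h(o,\text{trap})$. The unclipped value of stay is $\widehat V_{h+1}(o)+1/2+o(1)$, strictly inside the clipping interval. Hence $\widehat\pi_h$ does not play stay.

By the central limit theorem, each $h\le H/2$ is bad with probability at least $1/7$ when $H$ is large. The fraction of bad steps lies in $[0,1]$ and has mean at least $1/7$, so it is at least $1/14$ with probability at least $1/14$.

Let $\pi$ always stay. Starting from $o$, a trajectory of $\widehat\pi$ either tosses and loses at least $1/2$ against $\pi$, or loses at least $\gamma$ at each bad step. So with probability at least $1/14-o(1)$,
$$v^\pi-v^{\widehat\pi}=\Omega(H\gamma)=\Omega\big(1/(H\log H)\big).$$

**Step 4: the claimed bound.** Reparametrize the model as $\theta\mapsto f_{\tau\theta}$ on $\Theta/\tau$, with ridge $\tau^2\lambda$ and $\tau=H^{-4}$. The output and the bonuses are unchanged, and the hypotheses still hold, with $\kappa$ replaced by $\tau^2\kappa$ and $\kappa_j$ by $\tau^j\kappa_j$.

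The third summand of $C_{\rm hot}(p)$ is now $\widetilde O(H^{p+4+\alpha})$, and the others are $\widetilde O(H^{6+\alpha})$. The leading term of (i) for $\pi$ is $\widetilde O(H^{-2})$. The claimed bound is therefore
$$\widetilde O\big(H^{p+\alpha-4}+H^{\alpha-2}\big)=o\big(1/(H\log H)\big),$$
which contradicts Step 3. ∎
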